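\documentclass[10pt,letterpaper]{article}
\usepackage{amsthm,amssymb,amsmath,mathtools}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand\norm[1]{\left\|#1\right\|}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}_\gamma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\title{Learning on compact sets without feature learning}
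\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To approximate a smooth function on a low dimensional set with few parameters, one usually adapts the basis to the set.
We show that this is not necessary.
There is a single sequence of continuous functions on the ambient sphere whose first $CN$ terms approximate, on every compact set and for every $N$, as well as the best $N$-dimensional space designed for that set, up to a constant factor.
The sequence serves all orders of smoothness, and no sequence of infinitely differentiable functions has this property.
We then determine the price of a fixed basis when the ambient dimension $Q$ is large.
For smoothness $0<\gamma<2$ and $N\ge Q$, the least error that one $N$-dimensional space of continuous functions can guarantee on all homogeneous sets of dimension $q$ has order $(Q/N)^{\gamma/q}$, with constants independent of $Q$ and $N$.
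Independent copies of an isotropic Gaussian field attain it.
On smooth manifolds the factor $Q$ disappears as soon as $N\ge Q^{1+\epsilon}$.
As an application, the one-shot approximation of Mhaskar and O'Dowd is determined, to within its own accuracy, by $O(n^{q+\epsilon})$ fixed moments of the data in place of $O(n^Q)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trained model is a list of numbers together with a rule that turns the list into a function.
If the model is to run on a small device, or to be refitted to many sources of data, one would like the list to be short and the rule to be fixed once and for all.
The simplest rule is $x\mapsto\sum_{i=1}^N w_i\psi_i(x)$, where the functions $\psi_i$ are called features.

Suppose that we have data $\mathcal{D}=\{(y_j,z_j)\}_{j=1}^M$, that the $y_j$ lie on an unknown compact set $\XX\subset\SS^Q$ of dimension $q\ll Q$, and that the target $f(y)=\EE(z|y)$ has smoothness $\gamma$.
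There are two familiar choices of features.
\begin{enumerate}
\item One may learn them from the data, as eigenfunctions of a graph Laplacian \cite{belkin}, local charts, kernels centered on $\XX$, or hidden layers of a network.
The error can then be as small as $N^{-\gamma/q}$, but the features change with $\XX$.
\item One may use a basis of the ambient space, such as the spherical harmonics.
Nothing has to be learned about $\XX$, but the error may be as large as $N^{-\gamma/Q}$ (Example~\ref{ex:equator}).
\end{enumerate}

Mhaskar and O'Dowd \cite{MO} showed that, as far as the number of \emph{samples} is concerned, manifold learning can be skipped.
When $\XX$ is a smooth manifold and $0<\gamma<2$, their approximation
\begin{equation}\label{eq:MO}
F_n(\mathcal{D};x)=\frac1M\sum_{j=1}^M z_j\Phi_{n,q}(x\cdot y_j)
\end{equation}
recovers $f$, weighted by the density of the data, with error $O(n^{-\gamma})$ from about $n^{q+2\gamma}\log n$ samples.
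Here $\Phi_{n,q}$ is a localized polynomial of degree $<n$, bounded by a multiple of $n^q$.
They stress that $F_n$, unlike its predecessor in \cite{mhaskar}, lies in a finite dimensional space that is known in advance, so that it can be encoded and built into hardware.
However, the encoding takes about $n^Q$ numbers, where $n^q$ would suffice on a known manifold.
They point out this lack of parsimony and suggest pruning the basis with an empirical Gram matrix, which makes the basis depend on the manifold again.
They also ask for methods that apply to more general compact sets.

The purpose of this paper is to decide whether anything must be learned about $\XX$ in order to keep the number of \emph{parameters} small.
For a linear space $V\subset C(\SS^Q)$, let
\[
\err(V;\XX)\coloneqq\sup_{\norm{f}_{W_\gamma}\le1}\ \inf_{P\in V}\norm{f-P}_\XX ,
\]
where $W_\gamma$ is the H\"older class of Section~\ref{subsec:smooth} and $\norm{\circ}_\XX$ is the uniform norm on $\XX$.
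For a set $\XX$ and a family of sets $\mathfrak{X}$, we define
\begin{equation}\label{eq:widths}
d_N(\XX)\coloneqq\inf_{\dim V\le N}\err(V;\XX),\qquad
u_N(\mathfrak{X})\coloneqq\inf_{\dim V\le N}\ \sup_{\XX\in\mathfrak{X}}\err(V;\XX).
\end{equation}
The Kolmogorov width $d_N(\XX)$ is the error of the best features chosen with complete knowledge of $\XX$.
In the \emph{universal width} $u_N$ the features are chosen first, and the set is chosen afterwards by an adversary.
Our main results (Theorems~\ref{theo:all}--\ref{theo:manifold}) can be summarized as follows.

\begin{theorem}[\textbf{Informal statement}]\label{theo:informal}
\leavevmode
\begin{enumerate}
\item[{\rm(a)}] There is one sequence of continuous features whose first $N$ terms span spaces $U_N$ with $\err(U_{CN};\XX)\le Cd_N(\XX)$ for all $N$, all $\gamma>0$, and \textbf{all} compact sets $\XX\subset\SS^Q$. Here $C$ depends only on $\gamma$ and $Q$.
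\item[{\rm(b)}] For the family of homogeneous $q$-dimensional sets and $0<\gamma<2$, the universal width has the exact order $\min\{1,(Q/N)^{\gamma/q}\}$, with constants independent of $Q$.
\item[{\rm(c)}] For families of smooth $q$-dimensional manifolds and every $\gamma>0$, the universal width has order $1$ if $N<Q$ and order $N^{-\gamma/q}$ if $N\ge Q^{1+\epsilon}$, with constants independent of $Q$.
\end{enumerate}
\end{theorem}

We make some comments on this statement.
\begin{enumerate}
\item Part (a) assumes nothing about $\XX$. Not even its dimension is used in the construction.
\item In high dimension, a fixed basis costs a factor $Q$ in the number of features. It does not cost a power with $Q$ in the exponent.
The factor $Q$ has a topological origin, and bounds on the derivatives of the manifold remove it.
\item The features in (b) and (c) are independent samples of a Gaussian field with a zonal covariance.
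One draw works for all sets of the family at once, in the uniform norm, with controlled coefficients and without logarithmic factors.
\item The features in (a) cannot be polynomials, or any other $C^\infty$ functions (Proposition~\ref{prop:smooth}).
\end{enumerate}

We discuss earlier work in Section~\ref{sec:related} and outline the arguments in Section~\ref{sec:overview}.
Section~\ref{sec:background} collects the background.
The theorems and their consequences for learning and encoding are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
The appendix contains a computation with Gaussian kernels.

\section{Related ideas}\label{sec:related}

Rates governed by the intrinsic dimension are known for neural networks \cite{nakada,jiao,nagler} and for Gaussian kernel methods \cite{hamm,tang}; see \cite{lei} for recent work on manifolds.
In these results the inner weights or the kernel centers depend on the set or on the data.
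Widths on a given manifold are studied in \cite{ehler}.
The following example shows what the obvious fixed spaces achieve.

\begin{example}\label{ex:equator}
For fixed $Q$, the spherical polynomials of degree $<n$ form a space of dimension $N\approx n^Q$.
Their restrictions to an equator $\SS^q$ form a space of dimension about $n^q$, so their error on $\SS^q$ is at least of order $n^{-\gamma}\approx N^{-\gamma/Q}$.
For manifolds of bounded curvature there is a simple remedy.
One covers $\SS^Q$ by small caps and uses, on each cap, the polynomials in each choice of $q$ coordinates.
This gives the right exponent, but it multiplies the dimension by a factor exponential in $Q$.
It also relies on $\XX$ being locally a graph.\qed
\end{example}

The qualitative version of our question is classical.
By Mairhuber's theorem \cite{mairhuber}, if $Q\ge2$ and $k\ge2$, no $k$-dimensional space of continuous functions interpolates at every set of $k$ points.
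Larger spaces that do so are called $k$-regular \cite{borsuk}, and their least dimension has order $Qk$ \cite{BRS,chisholm}.
Related injectivity results for moments are given in \cite{amir}.
These results concern exact interpolation on finite sets, and give no control of the error between the nodes.
Theorem~\ref{theo:informal} provides quantitative counterparts for arbitrary sets.
Our lower bound in (b) uses pairs of nearby points in the manner of \cite{BRS}.
The rapidly decreasing generic perturbations used for (a) are in the tradition of Kolmogorov's superposition theorem \cite{kolmogorov}.

Random features were popularized in \cite{rahimi}, and Maillard and Munos \cite{maillard} used samples of Gaussian fields as features.
The guarantees there concern a target and a distribution fixed before the features are drawn.
The sharp bounds of Bach \cite{bach} use a sampling density that depends on the data distribution, and the random networks on manifolds in \cite{needell} use an atlas.
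Hashed multiresolution grids \cite{muller} are a practical relative of our construction in (a), and learning from fixed moments is the subject of \cite{gribonval}.

Several of our tools are borrowed.
Estimating widths by random subspaces goes back to Kashin \cite{kashin}, and we use the method in the form due to Pajor and Tomczak-Jaegermann \cite{pajor} and Gordon \cite{gordon}.
Saving a logarithm by counting trees is familiar from \cite{CDDD,model,indyk}.
Gaussians that reproduce smooth functions up to a fixed small error appear in \cite{mazya}, residual correction on finer scales in \cite{wendland}, and random projections of manifolds in \cite{wakin}.

\section{An overview of the proof}\label{sec:overview}

For part (a), suppose that $\XX$ is covered by $N$ balls of radius $2^{-j}$.
Then only $O(N)$ B-splines of level $j$ are active on $\XX$, and $O(N)$ random splines of that level span all of them on $\XX$, whichever they are.
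To serve all levels with the same features, we add the levels with rapidly decreasing weights.
The coarser levels do no harm because spline spaces are nested, and the finer levels are negligible.

Splines are of no use for parts (b) and (c), since exponentially many of them overlap.
There we argue by duality.
The features $\Psi=(\psi_1,\dots,\psi_N)$ approximate $f$ on $\XX$ if every signed measure $\mu$ on $\XX$ that annihilates $\Psi$ nearly annihilates $f$.
We bound $\int f\,d\mu$ by a small multiple of the total variation of $\mu$ plus a multiple of its kernel norm $\norm{\mu}_K$, where $K$ is the covariance of the field.
The critical Lemma~\ref{lemma:key} does this with explicit dependence on $Q$.
Its proof builds approximate partitions of unity from products of Gaussians and corrects their errors on finer and finer scales.

It remains to show that $|\int\Psi\,d\mu|$ controls $\norm{\mu}_K$, for all measures on all admissible sets at once.
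Gordon's theorem reduces this to an upper bound on $\int\psi\,d\mu$ for \emph{one} sample $\psi$ of the field.
Such a sample is almost a smooth function of norm $\sqrt Q$, so Lemma~\ref{lemma:key} applies to it as well.
This is where the factor $Q$ enters.
The sample has rare large oscillations, and an adversary may steer $\XX$ through them.
Lemma~\ref{lemma:order} shows that a $q$-dimensional set cannot visit too many.

For a fixed smooth manifold the same argument works without the factor $Q$, and it fails with probability at most $e^{-N/32}$.
Smooth manifolds have small metric entropy, so a union bound gives part (c).

\section{Background}\label{sec:background}

We review smoothness classes (Section~\ref{subsec:smooth}), homogeneous sets (Section~\ref{subsec:homog}), and Gaussian fields (Section~\ref{subsec:gauss}).
We work in $\RR^d$, usually with $d=Q+1$.
For a finite signed measure $\mu$ we write $\mu(f)=\int f\,d\mu$, and denote its total variation by $\norm{\mu}_{TV}$.

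\medskip
\noindent\textbf{The constant convention}\\
\textit{The letters $c,c_0,\dots$ stand for positive constants that may depend on fixed parameters such as $q,A,\gamma,s$.
They never depend on $Q$, $d$, $N$, the set $\XX$, or the scale.
We write $a\ls b$ for $a\le cb$, and $a\sim b$ for $a\ls b\ls a$.
The letter $C$ stands for constants that may also depend on $Q$.}

\subsection{Smoothness classes}\label{subsec:smooth}

We denote by $|D^if(x)|$ the operator norm of the $i$-th derivative, regarded as a multilinear form on Euclidean space.
In this norm the product rule, the chain rule, and Taylor's theorem hold with constants independent of $d$.
For $\gamma=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$, the class $W_\gamma$ consists of the $f\in C^k(\RR^d)$ with
\[
\norm{f}_{W_\gamma}\coloneqq\max\left\{\max_{i\le k}\sup_x|D^if(x)|,\ \sup_{x\ne y}\frac{|D^kf(x)-D^kf(y)|}{|x-y|^\alpha}\right\}<\infty .
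\]
We use the same definition for vector valued maps.
A set is \emph{$\rho$-separated} if its points are at mutual distance at least $\rho$.

\begin{proposition}\label{prop:bump}
Let $E\subset\SS^Q$ be $\rho$-separated, $0<\rho\le2$.
For any choice of signs there is an $f$ with $\norm{f}_{W_\gamma}\le1$ which takes the values $\pm c\rho^\gamma$ on $E$ and vanishes at distance $\ge\rho/3$ from $E$.
If a nonzero measure on $E$ annihilates $V$, then $\err(V;E)\ge c\rho^\gamma$.
\end{proposition}

\begin{proof}
Take a sum of disjointly supported radial bumps of height $\pm c\rho^\gamma$.
If the signs are those of the measure $\mu$, then $c\rho^\gamma\norm{\mu}_{TV}=\mu(f-P)\le\norm{f-P}_E\norm{\mu}_{TV}$ for every $P\in V$.
\end{proof}

\subsection{Homogeneous sets}\label{subsec:homog}

\begin{definition}
Let $A\ge1$ and $q>0$.
A compact set $\XX\subset\RR^d$ is \textbf{$(A,q)$-homogeneous} if, for all $0<r\le R$, every $r$-separated subset of $\XX$ that lies in a ball of radius $R$ has at most $A(R/r)^q$ points.
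We denote the family of such subsets of $\SS^Q$ by $\mathfrak{X}_Q(A,q)$.
\end{definition}

This is the condition that underlies the Assouad dimension.
It holds for compact Lipschitz manifolds and Ahlfors regular fractals of dimension at most $q$, for finite unions of these, and for all their closed subsets.
Summing over annuli, we see that if $\CC\subset\XX$ is $r$-separated, then for any fixed $c>0$,
\begin{equation}\label{eq:sum}
\sum_{a\in\CC}e^{-c|x-a|/R}\ls(R/r)^q,\qquad x\in\RR^d,\quad R\ge r .
\end{equation}

Let $\XX_\rho$ be the open $\rho$-neighborhood of $\XX$, and let $\CC$ be a maximal $\rho$-separated subset of $\XX$.
Take radial bumps that equal $1$ on $B(a,2\rho)$ and vanish outside $B(a,3\rho)$, $a\in\CC$, and divide them by their sum.
This gives smooth functions $\chi_a$ on $\XX_\rho$, of which only $O(1)$ are nonzero near any point, such that
\begin{equation}\label{eq:pou}
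\sum_{a\in\CC}\chi_a=1,\qquad \chi_a=0\ \text{ outside }B(a,3\rho),\qquad \rho^i|D^i\chi_a|\ls1\ \text{ for each fixed }i .
\end{equation}

\subsection{Gaussian fields}\label{subsec:gauss}

For $s>0$ we use, in every dimension, the kernel
\begin{equation}\label{eq:kernel}
K(x,y)\coloneqq\int_0^\infty(1+t)^{-1-s}e^{-t|x-y|^2}\,dt .
\end{equation}
On the sphere it is a function of $x\cdot y$.
Let $\mathcal{H}_t$ be the reproducing kernel Hilbert space of $e^{-t|x-y|^2}$ on $\RR^d$, and put
\[
\norm{\mu}_t^2\coloneqq\iint e^{-t|x-y|^2}d\mu(x)d\mu(y),\qquad
\norm{\mu}_K^2\coloneqq\int_0^\infty(1+t)^{-1-s}\norm{\mu}_t^2\,dt .
\]
Then $|\mu(g)|\le\norm{g}_{\mathcal{H}_t}\norm{\mu}_t$.
Let $\psi$ be a centered Gaussian field with covariance $K$, so that $\mu(\psi)$ has variance $\norm{\mu}_K^2$.
With $\alpha_0=\min(s,1)/2$, the inequality $1-e^{-u}\le u^{\alpha_0}$ gives
\begin{equation}\label{eq:increment}
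\EE|\psi(x)-\psi(y)|^2\ls|x-y|^{2\alpha_0}.
\end{equation}
We may therefore take $\psi$ to be continuous.

The next proposition recalls Dudley's bound and Gaussian concentration \cite{LT}, and Gordon's theorem \cite{gordon}.

\begin{proposition}\label{prop:gauss}
Let $(Z_u)_{u\in T}$ be a separable centered Gaussian process.
\begin{enumerate}
\item[{\rm(a)}] If $T$ lies in the unit ball of $\RR^p$, $\EE|Z_u-Z_v|^2\le|u-v|^{2\alpha}$, and $\EE Z_u^2\le\delta^2\le1$, then $\EE\sup|Z_u|\le c(\alpha)\,\delta\sqrt{p\log(2/\delta)}$.
\item[{\rm(b)}] If $\EE Z_u^2\le v$ for all $u$, then $\operatorname{Prob}(\sup Z_u>\EE\sup Z_u+t)\le e^{-t^2/(2v)}$ for $t>0$.
\item[{\rm(c)}] Let $\EE Z_u^2=1$ for all $u$ and $\EE\sup Z_u\le\sqrt N/4$.
If $Z^1,\dots,Z^N$ are independent copies of $Z$, then $\inf_u|(Z^1_u,\dots,Z^N_u)|\ge\sqrt N/4$ with probability $\ge1-e^{-N/32}$.
\end{enumerate}
\end{proposition}

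In part (c), Gordon's inequality bounds the mean of the infimum from below by $\EE|g|-\EE\sup Z_u$, where $g$ is a standard normal vector in $\RR^N$.
The stated form follows from $\EE|g|\ge\frac34\sqrt N$ and the concentration of Lipschitz functions.

\section{Function approximation from a fixed space}\label{sec:main}

Our first theorem concerns arbitrary compact sets.

\begin{theorem}\label{theo:all}
There are continuous functions $\phi_1,\phi_2,\dots$ on $\SS^Q$ with the following property.
Let $U_N$ be the span of $\phi_1,\dots,\phi_N$.
For every $\gamma>0$ there is an integer $C=C(\gamma,Q)$ such that
\begin{equation}\label{eq:all}
\err(U_{CN};\XX)\le C\,d_N(\XX)\qquad\text{for every compact }\XX\subset\SS^Q\text{ and every }N\ge1 .
\end{equation}
More precisely, if $\XX$ can be covered by $N$ balls of radius $r\le1/2$ and $\norm{f}_{W_\gamma}\le1$, then there are coefficients $w_i$ with
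\begin{equation}\label{eq:cover}
\Big\|f-\sum_{i\le CN}w_i\phi_i\Big\|_\XX\le Cr^\gamma,\qquad \sum_i|w_i|\le\exp\big(C\log^2(1/r)\big).
\end{equation}
\end{theorem}

The functions $\phi_i$ that we construct have only finitely many derivatives. This cannot be avoided.

\begin{proposition}\label{prop:smooth}
Let $V\subset C^\infty(\SS^Q)$ and $k\ge1$.
Suppose that, for some $C$, we have $\err(V;\XX)\le Cr^\gamma$ whenever $r>0$ and $\XX$ can be covered by $2k+1$ balls of radius $r$.
Then $\dim V>k^2$.
In particular, no sequence of $C^\infty$ functions satisfies \eqref{eq:all}.
\end{proposition}

Our proof of Theorem~\ref{theo:all} gives a constant that grows at least exponentially with $Q$.
For high dimensions we use other features.
In the rest of the paper we fix parameters
\begin{equation}\label{eq:parameters}
s>0,\qquad m\coloneqq\max\{1,\lfloor s\rfloor\},\qquad 0<\gamma<\min\{m+1,\ s+q/2\},
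\end{equation}
whenever these features are in use.
We let $\Psi=(\psi_1,\dots,\psi_N)$ consist of independent Gaussian fields on $\SS^Q$ with covariance \eqref{eq:kernel}, and denote their span by $V_N$.
Every $\gamma>0$ is covered by taking $s=\gamma$.
The single choice $s=3/2$ has $m=1$ and covers all $q\ge1$ and all $0<\gamma<2$.

\begin{theorem}\label{theo:gauss}
For every $N\ge1$, the following holds with probability $\ge1-e^{-N/32}$.
For every $\XX\in\mathfrak{X}_Q(A,q)$ and every $f$ with $\norm{f}_{W_\gamma}\le1$, there is a $\w\in\RR^N$ such that
\begin{equation}\label{eq:gauss}
\norm{f-\w\cdot\Psi}_\XX\ls\left(\frac{Q^m}{N}\right)^{\gamma/q},\qquad |\w|\ls\left(\frac{Q^m}{N}\right)^{(\gamma-s)/q}.
\end{equation}
\end{theorem}

For $\gamma<2$, no choice of continuous features does better, even with unrestricted coefficients.

\begin{theorem}\label{theo:sharp}
Let $0<q\le Q$, and let $A$ exceed a constant depending only on $q$.
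For $0<\gamma<2$ and all $N\ge1$,
\begin{equation}\label{eq:sharp}
u_N\big(\mathfrak{X}_Q(A,q)\big)\sim\min\left\{1,\left(\frac QN\right)^{\gamma/q}\right\}.
\end{equation}
The lower bound holds for all $\gamma>0$.
\end{theorem}

\begin{rem}
If $\gamma\le1$, the functions in \eqref{eq:pou} show that $d_N(\XX)\ls N^{-\gamma/q}$ for each $\XX\in\mathfrak{X}_Q(A,q)$.
In this range, knowing the set is therefore worth exactly a factor of order $Q$ in the number of features.
Since $\w$ is bounded in \eqref{eq:gauss}, for a given $N$ the $\psi_i$ may be replaced by sufficiently close spherical polynomials.
This does not conflict with Proposition~\ref{prop:smooth}, which involves arbitrarily small scales for a fixed space.\qed
\end{rem}

We now turn to manifolds.
Let $\YY$ be a compact $C^\infty$ manifold of dimension $q\ge1$ without boundary, embedded in the unit ball of $\RR^{2q+1}$.
Let $\mathfrak{M}_Q(\YY,A,\beta)$ be the family of all sets $\Theta(\YY)\subset\SS^Q$, where $\Theta:\RR^{2q+1}\to\RR^{Q+1}$ satisfies
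\[
\norm{\Theta}_{W_\beta}\le A,\qquad |\Theta(u)-\Theta(v)|\ge|u-v|/A\quad\text{for }u,v\in\YY .
\]
Every smooth compact submanifold of $\SS^Q$ without boundary belongs to such a family.
We assume that the family is not empty.
The constants below may depend on $\YY$, $A$, and $\beta$, but the features do not.

\begin{theorem}\label{theo:manifold}
For every $S>0$ there is a $\beta=\beta(S,q,s,\gamma)$ such that, for every $N\ge1$, with probability $\ge1-2e^{-N/64}$,
\begin{equation}\label{eq:manifold}
\sup_{\XX\in\mathfrak{M}_Q(\YY,A,\beta)}\err(V_N;\XX)\ls N^{-\gamma/q}+(Q/N)^S .
\end{equation}
For all $\gamma,\epsilon>0$ and sufficiently large $\beta$, the universal width of $\mathfrak{M}_Q(\YY,A,\beta)$ is $\sim1$ if $N<Q$, and is $\sim N^{-\gamma/q}$ if $N\ge Q^{1+\epsilon}$.
\end{theorem}

We give two corollaries.
In both we assume that $|z_j|\le1$, and that the $y_j$ lie on a compact set $\XX$ which can be covered by $Ar^{-q}$ balls of radius $r$ for every $0<r\le1$.
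The first corollary says that linear regression on fixed features attains the rate of \cite{MO} in mean square, for all orders of smoothness and with no assumption on the marginal distribution $\nu$ of $y$.

\begin{corollary}\label{cor:learn}
Let the data be independent and identically distributed, $M\ge2$, and $\norm{f}_{W_\gamma}\le1$.
Let $F$ be a least squares fit from $U_N$, truncated to $[-1,1]$, where $N=\lceil(M/\log M)^{q/(q+2\gamma)}\rceil$. Then
\[
\EE\norm{F-f}_{L^2(\nu)}^2\le C\left(\frac{\log M}{M}\right)^{2\gamma/(q+2\gamma)}.
\]
If $\XX\in\mathfrak{X}_Q(A,q)$, $m=1$, and $M\ge Q\log M$, then on the event of Theorem~\ref{theo:gauss} the fit from $V_N$ with $N=\lceil Q(M/(Q\log M))^{q/(q+2\gamma)}\rceil$ has expected squared error $\ls(Q\log M/M)^{2\gamma/(q+2\gamma)}$.
\end{corollary}

The second corollary keeps the form of the encoding in \cite{MO}, which consists of empirical moments computed in one pass.
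It reduces the length from the order $n^Q$ to the order $n^{q+\epsilon}$.

\begin{corollary}\label{cor:encode}
Let $q$ be an integer, $\gamma,\epsilon>0$, and $n\ge2$.
There is a constant $C=C(A,q,\gamma,\epsilon,Q)$ such that the numbers
\[
\hat z_i\coloneqq\frac1M\sum_{j=1}^Mz_j\phi_i(y_j),\qquad 1\le i\le Cn^{q+\epsilon},
\]
determine \eqref{eq:MO} in the following sense.
If a data set $\mathcal{D}'$ satisfies the same assumptions, with any size and on any set $\XX'$, and yields the same numbers, then $\norm{F_n(\mathcal{D};\circ)-F_n(\mathcal{D}';\circ)}_{\SS^Q}\le Cn^{-\gamma}$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

In Section~\ref{subsec:all} we prove Theorem~\ref{theo:all} and Proposition~\ref{prop:smooth}.
Sections~\ref{subsec:kernel} and~\ref{subsec:random} lead to Theorems~\ref{theo:gauss} and~\ref{theo:sharp}.
Manifolds are treated in Section~\ref{subsec:manifold}, and the corollaries in Section~\ref{subsec:cor}.

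\subsection{Arbitrary compact sets}\label{subsec:all}

\begin{proof}[Proof of Theorem~\ref{theo:all}]
Fix an integer $p\ge2$.
For $j\ge1$, let $\{B_{j,a}\}_{a\in I_j}$ be those tensor product B-splines of order $p$ with knots in $2^{-j}\mathbb{Z}^{Q+1}$ that do not vanish identically on $\SS^Q$.
We use the following standard facts \cite{schumaker}.
The B-splines of level $j$ are continuous and nonnegative, they sum to $1$, and a ball of radius $2^{-j}$ meets at most $C$ of their supports.
Each is a linear combination of B-splines of level $j+1$.
If $\gamma\le p$ and $\norm{f}_{W_\gamma}\le1$, quasi-interpolation gives coefficients $\lambda_a$ with
\begin{equation}\label{eq:quasi}
|\lambda_a|\le C,\qquad \Big\|f-\sum_{a\in I_j}\lambda_aB_{j,a}\Big\|_{\SS^Q}\le C2^{-j\gamma}.
\end{equation}

Choose $\ell\ge p$ such that $|I_j|\le2^{\ell j}$ for all $j\ge1$, and put $\delta_j=2^{-3\ell j^2}$.
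With independent standard normal variables $g_{i,j,a}$, define
\[
\phi_i^{(p)}\coloneqq\sum_{j\ge1}\delta_j\sum_{a\in I_j}g_{i,j,a}B_{j,a},\qquad i=1,2,\dots .
\]
By refinement, the sum of the first $j$ levels can be written on $\SS^Q$ as $\sum_{a\in I_j}v_{i,j,a}B_{j,a}$, where $v_{i,j,a}-\delta_jg_{i,j,a}$ depends only on the levels below $j$.
We call the level $j$ \emph{good} if both of the following hold.
\begin{enumerate}
\item[(i)] $|g_{i,j,a}|\le2^j$ for all $a\in I_j$ and $i\le2^{\ell j+1}$.
\item[(ii)] For every $k\ge1$ and every $I\subset I_j$ with $|I|=k$, each row of the $k\times2k$ matrix $(v_{i,j,a})_{a\in I,\,i\le2k}$ is at distance at least $2^{-2\ell j}\delta_j$ from the span of the other rows.
\end{enumerate}
The probabilities that (i) fails are summable in $j$.
For (ii), fix a row and condition on the lower levels and the other rows.
Project the row onto a $k$-dimensional subspace orthogonal to the other rows, and divide by $\delta_j$.
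The result is a shifted standard normal vector, which has length less than $t$ with probability at most $(2t)^k(2\pi)^{-k/2}\le t^k$.
Hence (ii) fails with probability at most
\[
\sum_{k\ge1}2^{\ell jk}\,k\,2^{-2\ell jk}\le4\cdot2^{-\ell j}.
\]
By the Borel--Cantelli lemma, we may fix a realization in which all levels $j\ge j_0$ are good, for some $j_0$.
By (i), the series for each $\phi_i^{(p)}$ converges uniformly.

Let $\gamma\le p$, let $\XX$ be covered by $N$ balls of radius $r\le1/2$, and put $j=j_0+\lceil\log_2(1/r)\rceil$.
The set $I$ of those $a\in I_j$ for which $B_{j,a}$ does not vanish on $\XX$ has $k\le\min\{CN,2^{\ell j}\}$ elements.
By (ii), the rows of the corresponding matrix have a biorthogonal system of vectors of length at most $2^{2\ell j}/\delta_j$.
So, with $\lambda_a$ as in \eqref{eq:quasi}, there is a $\w\in\RR^{2k}$ such that
\[
\sum_{i\le2k}w_iv_{i,j,a}=\lambda_a\quad(a\in I),\qquad \sum_{i\le2k}|w_i|\le Ck^{3/2}2^{2\ell j}/\delta_j\le C2^{4\ell j}/\delta_j .
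\]
On $\XX$, the first $j$ levels of $\sum_iw_i\phi_i^{(p)}$ add up to the spline in \eqref{eq:quasi}.
By (i), the remaining levels contribute at most
\[
C2^{4\ell j}\delta_j^{-1}\sum_{j'>j}2^{j'}\delta_{j'}\le C2^{4\ell j+j-6\ell j}\le C2^{-j\gamma}.
\]
This proves \eqref{eq:cover} for the sequence $\phi_i^{(p)}$ and all $\gamma\le p$.
We merge the sequences for $p=2,3,\dots$ by placing $\phi_i^{(p)}$ in position $2^{p-2}(2i-1)$.
The merged sequence satisfies \eqref{eq:cover} for every $\gamma$.

To deduce \eqref{eq:all}, let $\rho$ be the largest number such that $\XX$ contains a $\rho$-separated set of $N+1$ points, with $\rho=0$ if $|\XX|\le N$.
Every space of dimension at most $N$ is annihilated by a nonzero measure on these points.
Proposition~\ref{prop:bump} therefore gives $d_N(\XX)\gs\rho^\gamma$.
If $\rho\ge1/2$ we are done, since $\err\le1$.
Otherwise, for $\rho<r\le1/2$, a maximal $r$-separated subset of $\XX$ has at most $N$ points, and the balls of radius $r$ about them cover $\XX$.
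We apply \eqref{eq:cover} and let $r\downarrow\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
In this proof only, constants may depend on $V$, $k$, and $C$.
We may assume that $\dim V<\infty$.
Parametrize a great circle by arc length, and choose an interval on which the restriction of $V$ has the least possible dimension $D$.
The hypothesis, applied to a single point, shows that $D\ge1$.
Functions whose Wronskian vanishes on an interval are linearly dependent on a subinterval.
So the Wronskian of a basis is nonzero at some point.
By Rolle's theorem and compactness, on a small closed interval $I$ about that point each nonzero element of $V|_I$ has fewer than $D$ zeros, counted with multiplicity.

Fix distinct interior points $t_0,\dots,t_k$ of $I$ and a large number $L$.
For small $r$, let $\XX$ consist of the $k+1$ points $t_0+iLr$, $0\le i\le k$, and the $k$ arcs $[t_i,t_i+r]$, $1\le i\le k$.
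Proposition~\ref{prop:bump} gives an $f$ that takes the alternating values $\pm c(Lr)^\gamma$ at the points and vanishes on the arcs.
Choose $P\in V$ with $\norm{f-P}_\XX\le2Cr^\gamma$.
If $cL^\gamma\ge3C$, then $P$ alternates in sign at the points, with values at least $Cr^\gamma$ in modulus.
Taking a $k$-th difference, we get $\norm{P}_{C^k(I)}\gs r^{\gamma-k}$.

The function $P_r=P/\norm{P}_{C^k(I)}$ is therefore $O(r^k)$ on the arcs.
Taking differences again, we find for each $l<k$ a point of each arc at which $|P_r^{(l)}|\ls r^{k-l}$.
As $r\to0$, a subsequence of $P_r$ converges to a nonzero element of $V|_I$ with zeros of order at least $k$ at $t_1,\dots,t_k$.
Hence $k^2<D\le\dim V$.

Finally, \eqref{eq:cover} shows that $d_{CN}(\XX)\le Cr^\gamma$ whenever $N$ balls of radius $r$ cover $\XX$.
A $C^\infty$ sequence satisfying \eqref{eq:all} would thus give spaces $V$ as above of dimension $O(k)$, which is impossible for large $k$.
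\end{proof}

\subsection{A kernel estimate on homogeneous sets}\label{subsec:kernel}

In this section $\XX\subset\RR^d$ is $(A,q)$-homogeneous.
With the parameters \eqref{eq:parameters}, we fix $\sigma$ such that
\[
\max\{s,\gamma\}<\sigma<\min\{m+1,\ s+q/2\}.
\]
For $0<r\le1$ and a measure $\mu$ on $\XX$, we put
\begin{equation}\label{eq:star}
\kappa\coloneqq d^{(m-1)/2},\qquad \norm{\mu}^*_r\coloneqq\norm{\mu}_{TV}+\kappa\,r^{-s-q/2}\norm{\mu}_K .
\end{equation}
Our goal is the following estimate, which improves when the support of $h$ is small.

\begin{lemma}\label{lemma:key}
Let $0<\rho\le1$, $b\ge1$, and let $E\subset\XX$ be finite and nonempty.
Suppose that $h\in C^{m+1}(\XX_\rho)$ satisfies $\rho^i|D^ih|\le1$ for $0\le i\le m+1$, and that $h(x)=0$ if $\dist(x,E)>b\rho$.
Then for every $0<r\le1$ and every measure $\mu$ on $\XX$,
\begin{equation}\label{eq:key}
|\mu(h)|\ls\min\left\{1,\ \frac r\rho\,\big(|E|\rho^q\big)^{1/(2s+q)}\right\}^{\sigma}\norm{\mu}_r^* ,
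\end{equation}
where the constant may depend on $b$.
\end{lemma}

The proof iterates a single step of approximation by Gaussians.
We use the weight $\omega(x)=\exp(-\dist(x,E)/\rho)$, which satisfies $\omega(y)\le e^{|x-y|/\rho}\omega(x)$, and the norms
\[
[h]_R\coloneqq\sup_{x\in\XX_R}\ \max_{0\le i\le m+1}\frac{R^i|D^ih(x)|}{\omega(x)},\qquad 0<R\le\rho .
\]

\begin{lemma}\label{lemma:step}
There is a constant $c_0$ with the following property.
For each $0<\theta\le1/2$ there are $L=L(\theta)$ and $c(\theta)$ such that, if $[h]_R\le1$, $R'=\theta R$, and $R'^{-2}\le t\le2R'^{-2}$, then $h=g_1+\dots+g_L+h'$ on $\XX_{R'}$, where
\[
[h']_{R'}\le c_0\theta^{m+1},\qquad \norm{g_k}_{\mathcal{H}_{kt}}^2\le c(\theta)\,\kappa^2\,|E|\,(\rho/R')^q,\quad 1\le k\le L .
\]
\end{lemma}

\begin{proof}
Let $\CC$ be a maximal $R'$-separated subset of $\XX$.
For $a\in\CC$, let $e_a(x)=e^{-t|x-a|^2}$, and let $T_a$ be the Taylor polynomial of $h$ of degree $m$ at $a$.
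Put $Z=\sum_{a\in\CC}e_a$.
Every point of $\XX_{R'}$ is within $2R'$ of $\CC$.
Together with \eqref{eq:sum}, this gives $e^{-8}\le Z\le\Lambda$ on $\XX_{R'}$ for a constant $\Lambda\ge2$, and $R'^i|D^iZ|\ls1$.

Let $x\in\XX_{R'}$, $u=|x-a|/R'$, and $0\le i\le m+1$. Then
\begin{equation}\label{eq:local}
R'^i|D^i(e_a/Z)(x)|\ls e^{-u^2/2},\qquad
R'^i|D^i(h-T_a)(x)|\ls\theta^{m+1}(1+u)^{m+1}e^u\omega(x).
\end{equation}
The first estimate follows from the product and chain rules.
If $|x-a|<R$, the segment from $a$ to $x$ lies in $\XX_R$, and the second estimate is Taylor's theorem.
Otherwise $\theta u\ge1$, and we bound the derivatives of $h$ and $T_a$ separately, by $\omega(x)$ and $c(\theta u)^m\omega(a)$.
Summing over $a$, we see that $\tilde h=\sum_ae_aT_a/Z$ satisfies
\[
[h-\tilde h]_{R'}\ls\theta^{m+1},\qquad[\tilde h]_{R'}\ls1,
\]
with constants independent of $\theta$.

Next we remove the division by $Z$.
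Let $\eta=(1-Z/\Lambda)^L$.
On $\XX_{R'}$, for $i\le m+1\le L$, we have $R'^i|D^i\eta|\ls L^{m+1}(1-e^{-8}/\Lambda)^{L-m-1}$.
We choose $L$ so large that these quantities are at most $\theta^{m+1}$.
Then $h'=h-(1-\eta)\tilde h$ satisfies $[h']_{R'}\le c_0\theta^{m+1}$.
Since $(1-\eta)/Z$ is a polynomial in $Z$,
\[
(1-\eta)\tilde h=\sum_{k=1}^Lg_k,\qquad g_k=b_k\sum_{a\in\CC}H_{k,a},\qquad H_{k,a}=Z^{k-1}e_aT_a,
\]
where the numbers $b_k$ depend only on $L$ and $\Lambda$.

In the rest of the proof the constants may depend on $\theta$.
If $a_1=a,a_2,\dots,a_k\in\CC$ have mean $\bar a$, then
\[
\prod_{l=1}^ke_{a_l}(x)=\exp\Big(-t\sum_l|a_l-\bar a|^2\Big)e^{-kt|x-\bar a|^2},\qquad
\sum_l|a_l-\bar a|^2\ge\frac1k\sum_l|a_l-a|^2\ge|\bar a-a|^2 .
\]
Thus $H_{k,a}$ is a sum, over $a_2,\dots,a_k$, of the functions $e^{-kt|x-\bar a|^2}T_a(x)$ with positive coefficients not exceeding $\exp(-c\sum_l|a_l-a|^2/R'^2)$.
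For $i\le m$ we have $R'^i|D^iT_a(\bar a)|\ls\omega(a)(1+|\bar a-a|/R')^m$.
Apply Lemma~\ref{lemma:fock} to each pair of terms in $H_{k,a}$ and $H_{k,a'}$.
Half of each Gaussian exponent absorbs the polynomial factors and makes the sums over $a_2,\dots,a_k$ and $a_2',\dots,a_k'$ bounded, by \eqref{eq:sum}.
For the other half we use $|a-a'|^2\le3(|a-\bar a|^2+|\bar a-\bar a'|^2+|\bar a'-a'|^2)$.
The result is
\[
|\langle H_{k,a},H_{k,a'}\rangle_{\mathcal{H}_{kt}}|\ls\kappa^2\omega(a)\omega(a')e^{-c|a-a'|^2/R'^2}.
\]
Using $2\omega(a)\omega(a')\le\omega(a)^2+\omega(a')^2$, and \eqref{eq:sum} twice, we conclude that
\[
\norm{g_k}^2_{\mathcal{H}_{kt}}\ls\kappa^2\sum_{a\in\CC}\omega(a)^2\le\kappa^2\sum_{y\in E}\sum_{a\in\CC}e^{-2|a-y|/\rho}\ls\kappa^2|E|(\rho/R')^q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:key}]
Let $\tilde r=r(|E|\rho^q)^{1/(2s+q)}$.
If $\tilde r\ge\rho$, we use $|\mu(h)|\le\norm{\mu}_{TV}$.
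So let $\tilde r<\rho$.
Since $\sigma<m+1$, we can fix $\theta$ with $c_0\theta^{m+1}\le\theta^\sigma$.
Put $\rho_l=\theta^l\rho$.
By the definition of $\norm{\mu}_K$, the average of $\sum_{k\le L}\norm{\mu}_{kt}^2$ over $\rho_l^{-2}\le t\le2\rho_l^{-2}$ is $\ls\rho_l^{-2s}\norm{\mu}_K^2$.
Choose a value $t_l$ in this interval at which the sum does not exceed its average.

We have $[h]_\rho\le e^b$.
Starting from $h_0=h$, apply Lemma~\ref{lemma:step} repeatedly, with $R'=\rho_l$ and $t=t_l$ in step $l$.
This produces functions $h_l$ with $[h_l]_{\rho_l}\le e^b\theta^{l\sigma}$ and
\[
|\mu(h_{l-1}-h_l)|\ls\theta^{l\sigma}\kappa\,(|E|\rho^q)^{1/2}\rho_l^{-s-q/2}\norm{\mu}_K .
\]
Stop at the first $l$ with $\rho_l\le\tilde r$, so that $\rho_l\sim\tilde r$.
The bounds above increase geometrically with $l$, because $\sigma<s+q/2$.
Therefore
\[
|\mu(h)|\ls(\tilde r/\rho)^\sigma\Big(\norm{\mu}_{TV}+\kappa(|E|\rho^q)^{1/2}\tilde r^{-s-q/2}\norm{\mu}_K\Big)=(\tilde r/\rho)^\sigma\norm{\mu}_r^* .\qedhere
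\]
\end{proof}

\subsection{Random features}\label{subsec:random}

Let $\Omega$ be a compact subset of the unit ball of $\RR^d$.
We say that a centered Gaussian field $G$ of class $C^{m+2}$ is \emph{localized at scale $\rho$ near $\Omega$} if
\begin{equation}\label{eq:cov}
\Big|\EE\Big(\rho^iD^iG(x)[v_1,\dots,v_i]\cdot\rho^{i'}D^{i'}G(y)[v_1',\dots,v'_{i'}]\Big)\Big|\ls e^{-c|x-y|/\rho}
\end{equation}
for all $i,i'\le m+2$, all unit vectors $v_l,v_l'$, and all $x,y$ within $4\rho$ of $\Omega$.
Splitting the integral \eqref{eq:kernel} into the ranges $4^j\le1+t<4^{j+1}$, we may write
\begin{equation}\label{eq:split}
\psi=\sum_{j\ge0}2^{-js}G_j
\end{equation}
with independent smooth fields $G_j$.
The covariance of $G_j$ is a mixture, of total mass $\ls1$, of the kernels $e^{-t|x-y|^2}$ with $t$ in the $j$-th range.
Derivatives of order $i$ of such a kernel are $\ls t^{i/2}e^{-t|x-y|^2/2}$.
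Hence $G_j$ is localized at scale $2^{-j}$ near $\SS^Q$, with constants independent of $j$.
(For $j=0$ we use that $|x-y|$ is bounded.)

The next lemma limits the number of large values that a homogeneous set can visit, even if the set is chosen after the field.

\begin{lemma}\label{lemma:order}
Let $G$ be localized at scale $\rho=2^{-j}$ near $\Omega$.
Put $n=A\rho^{-q}$ and
\[
\xi(a)\coloneqq\sup_{x\in B(a,3\rho)}\ \max_{i\le m+1}\rho^i|D^iG(x)| .
\]
There is a random variable $\Xi_j$ with $\EE\,\Xi_j\ls\sqrt d$ such that every $\rho$-separated, $(A,q)$-homogeneous set $E\subset\Omega$ with $k\ge1$ points satisfies
\begin{equation}\label{eq:order}
\frac1k\sum_{a\in E}\xi(a)\le\Xi_j\sqrt{\log(en/k)} .
\end{equation}
\end{lemma}

\begin{proof}
We first round $E$ to a member of a finite family.
For $0\le i\le j$, fix a maximal $2^{-i}$-separated subset $\mathcal{Z}_i$ of $\Omega$.
Let $E_i$ be a maximal $2^{-i}$-separated subset of $E$, so that $E_j=E$, $k\le n$, and $|E_i|\le k_i\coloneqq\min\{k,A2^{iq}\}$.
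Moving each point of $E_i$ to a nearest point of $\mathcal{Z}_i$ gives a set $E_i'$.

Each point of $E_{i+1}'$ is within $3\cdot2^{-i}$ of $E_i'$.
By comparison of volumes, a ball of this radius contains at most $13^d$ points of $\mathcal{Z}_{i+1}$.
So, given $E_i'$, the set $E'_{i+1}$ consists of at most $k_{i+1}$ points out of at most $13^dk_{i+1}$ candidates.
This leaves at most $(13^de)^{k_{i+1}}$ possibilities.
Likewise there are at most $(13^de)^{k_0}$ possibilities for $E_0'$.
The family $\mathcal{F}_k$ of all sets $E'=E_j'$ that arise in this way therefore satisfies
\begin{equation}\label{eq:count}
\log|\mathcal{F}_k|\ls d\sum_{i=0}^j\min\{k,n2^{-(j-i)q}\}\ls dk\log(en/k).
\end{equation}

Define $\xi'$ like $\xi$, with radius $4\rho$, and put $Y(E')=\sum_{a'\in E'}\xi'(a')$.
At most $A$ points of $E$ are moved to the same point, so $\sum_{a\in E}\xi(a)\le AY(E')$.
For each $i\le m+1$, the process $\rho^iD^iG(x)[v_1,\dots,v_i]$ is indexed by at most $(m+2)d$ real parameters.
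By \eqref{eq:cov}, it is bounded and Lipschitz in mean square as a function of $(x/\rho,v_1,\dots,v_i)$.
Proposition~\ref{prop:gauss}(a) gives $\EE\xi'(a')\ls\sqrt d$, and so $\EE Y(E')\ls k\sqrt d$.

Moreover, $Y(E')$ is a supremum of centered Gaussian variables, each of which is a sum of one scaled derivative near every point of $E'$.
By \eqref{eq:cov} and \eqref{eq:sum}, their variances are $\ls\sum_{a,\tilde a\in E}e^{-c|a-\tilde a|/\rho}\ls k$.
Proposition~\ref{prop:gauss}(b) and \eqref{eq:count} now show that, for a suitable $c$ and all $u\ge1$,
\[
\operatorname{Prob}\Big(\max_{E'\in\mathcal{F}_k}Y(E')>c(\sqrt d+u)\,k\sqrt{\log(en/k)}\Big)\le e^{-u^2k}.
\]
Let $\Xi_j$ be the maximum of $AY(E')/(k\sqrt{\log(en/k)})$ over $1\le k\le n$ and $E'\in\mathcal{F}_k$.
Summing the last estimate over $k$ and integrating in $u$ gives $\EE\,\Xi_j\ls\sqrt d$.
\end{proof}

The case $k=1$ gives $\EE\norm{G_j}_\Omega\ls\sqrt{d(j+1)}$.
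So a series of the form \eqref{eq:split} converges uniformly on $\Omega$ almost surely.
We now apply Lemma~\ref{lemma:key} both to the target and to the field.

\begin{lemma}\label{lemma:two}
Let $\psi$ have the form \eqref{eq:split}, with $G_j$ localized at scale $2^{-j}$ near $\Omega$, and let $0<r\le1$.
There is a random variable $\Xi$ with $\EE\,\Xi\ls\sqrt d$ such that, for every $(A,q)$-homogeneous $\XX\subset\Omega$, every measure $\mu$ on $\XX$, and every $f\in W_\gamma$,
\begin{equation}\label{eq:two}
|\mu(f)|\ls r^\gamma\norm{f}_{W_\gamma}\norm{\mu}_r^*,\qquad |\mu(\psi)|\le\Xi\,r^s\norm{\mu}_r^* .
\end{equation}
\end{lemma}

\begin{proof}
Let $\CC_j$ be a maximal $2^{-j}$-separated subset of $\XX$, so that $|\CC_j|\le n_j\coloneqq A2^{jq}$.
Let $\chi_{j,a}$ be the corresponding functions in \eqref{eq:pou}.

Suppose that $\norm{f}_{W_\gamma}\le1$, and let $T_a$ be the Taylor polynomial of $f$ of degree $\lceil\gamma\rceil-1$ at $a$.
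Put $f_j=\sum_{a\in\CC_j}\chi_{j,a}T_a$ and $f_{-1}=0$.
Then $f_j\to f$ uniformly on $\XX$.
For $j\ge1$ we have $f_j-f_{j-1}=\sum_{a,a'}\chi_{j,a}\chi_{j-1,a'}(T_a-T_{a'})$ on $\XX_{2^{-j}}$.
Taylor's theorem gives $2^{-ji}|D^i(f_j-f_{j-1})|\ls2^{-j\gamma}$ there, for $i\le m+1$.
The same bound is clear for $j=0$.
Lemma~\ref{lemma:key} with $E=\CC_j$, and the inequality $\gamma<\sigma$, yield
\[
|\mu(f)|\ls\sum_{j\ge0}2^{-j\gamma}\min\{1,2^jr\}^\sigma\norm{\mu}_r^*\ls r^\gamma\norm{\mu}_r^* .
\]

For the second estimate, fix $j$ and rank the points of $\CC_j$ in decreasing order of the quantity $\xi(a)$ associated with $G_j$.
For $l\ge0$, let $E_l$ be the set of points whose rank lies in $(2^{-l-1}n_j,2^{-l}n_j]$.
Applying \eqref{eq:order} to the initial segments of the ranking, we get $\xi(a)\ls\Xi_j\sqrt{l+1}$ for $a\in E_l$.
On $\XX$ we have $G_j=\sum_lh_l$, where $h_l=G_j\sum_{a\in E_l}\chi_{j,a}$.
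After division by $c\,\Xi_j\sqrt{l+1}$, each nonzero $h_l$ satisfies the hypotheses of Lemma~\ref{lemma:key} with $\rho=2^{-j}$, $b=3$, and $|E_l|\rho^q\le A2^{-l}$.
Hence
\[
|\mu(G_j)|\ls\Xi_j\sum_{l\ge0}\sqrt{l+1}\,\min\big\{1,2^jr\,2^{-l/(2s+q)}\big\}^\sigma\norm{\mu}_r^*
\ls\Xi_j\min\big\{(2^jr)^\sigma,(2^jr)^{s/2}\big\}\norm{\mu}_r^* .
\]
In the last step we used $\min\{1,y\}^\sigma\le y^{\sigma'}$ for $\sigma'=\sigma$ and for $\sigma'=s/2$.
Thus the second estimate in \eqref{eq:two} holds with
\[
\Xi=c\sum_{j\ge0}\Xi_j\min\big\{(2^jr)^{\sigma-s},(2^jr)^{-s/2}\big\}.
\]
Since $\sigma>s$, we have $\EE\,\Xi\ls\sqrt d$.
\end{proof}

The last lemma passes from one sample of the field to $N$ features.

\begin{lemma}\label{lemma:escape}
Let $\mathfrak{X}$ be a family of compact subsets of $\SS^Q$, and let $0<r\le1$.
Suppose that \eqref{eq:two} holds for all measures on all members of $\mathfrak{X}$, where $\psi$ has covariance $K$ and $\norm{\circ}^*_r$ is formed with some number $\kappa\ge1$.
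Suppose also that $\kappa r^{-q/2}\EE\,\Xi\le\sqrt N/8$.
Then, with probability $\ge1-e^{-N/32}$, for every $\XX\in\mathfrak{X}$ and every $f$ with $\norm{f}_{W_\gamma}\le1$ there is a $\w$ such that
\begin{equation}\label{eq:escape}
\norm{f-\w\cdot\Psi}_\XX\ls r^\gamma,\qquad|\w|\ls\kappa\,r^{\gamma-s-q/2}N^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=\kappa r^{-s-q/2}$.
Let $T$ be the set of all measures $\mu$ that are supported on some member of $\mathfrak{X}$ and satisfy $\norm{\mu}_K=1$ and $\norm{\mu}_{TV}\le\lambda$.
The Gaussian process $\mu\mapsto\mu(\psi)$ has unit variance on $T$.
It is separable, since $T$ is weak-$*$ separable and metrizable and $\psi$ is continuous.
By \eqref{eq:two},
\[
\EE\sup_{\mu\in T}\mu(\psi)\le2\lambda r^s\,\EE\,\Xi\le\sqrt N/4 .
\]
By Proposition~\ref{prop:gauss}(c), with probability $\ge1-e^{-N/32}$ we have $|\mu(\Psi)|\ge\sqrt N/4$ for all $\mu\in T$.

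On this event, every measure $\mu$ on a set $\XX\in\mathfrak{X}$ satisfies either $\lambda\norm{\mu}_K\le\norm{\mu}_{TV}$ or $\norm{\mu}_K\le4N^{-1/2}|\mu(\Psi)|$.
The first estimate in \eqref{eq:two} becomes
\[
|\mu(f)|\le cr^\gamma\norm{\mu}_{TV}+cr^\gamma\lambda N^{-1/2}|\mu(\Psi)| .
\]
The right-hand side is the support function of the closed convex set
\[
\big\{g+\w\cdot\Psi:\ \norm{g}_\XX\le cr^\gamma,\ |\w|\le cr^\gamma\lambda N^{-1/2}\big\}\subset C(\XX).
\]
By the Hahn--Banach theorem, $f$ belongs to this set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gauss}]
Let $r=(c_1Q^m/N)^{1/q}$ with a large constant $c_1$.
If $r>1$, take $\w=0$.
Otherwise apply Lemma~\ref{lemma:two} with $\Omega=\SS^Q$ and $d=Q+1$.
It gives $\kappa r^{-q/2}\EE\,\Xi\ls Q^{m/2}r^{-q/2}=\sqrt{N/c_1}$.
So Lemma~\ref{lemma:escape} applies to $\mathfrak{X}_Q(A,q)$.
Since $\kappa r^{-q/2}N^{-1/2}\ls1$, \eqref{eq:escape} implies \eqref{eq:gauss}.
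\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
The upper bound is Theorem~\ref{theo:gauss} with $s=\gamma$, for which $m=1$.

For the lower bound, let $\XX_0\subset\SS^{\lceil q\rceil}\subset\SS^Q$ be the equator if $q$ is an integer, and a fixed Ahlfors $q$-regular Cantor set otherwise.
It is $(A_0,q)$-homogeneous for some $A_0=A_0(q)$.
Let $k=\lfloor N/Q\rfloor+1$, and choose $\rho$-separated points $x_1,\dots,x_k\in\XX_0$ with $\rho=ck^{-1/q}\le1$.
For a nonzero vector $v_a\perp x_a$, put
\[
x_a^\pm=x_a\cos(\rho/4)\pm\frac{v_a}{|v_a|}\sin(\rho/4)\in\SS^Q .
\]
Let $V$ be spanned by the coordinates of a continuous map $\Phi:\SS^Q\to\RR^N$.
The map
\[
(v_1,\dots,v_k)\longmapsto\sum_{a:\,v_a\ne0}|v_a|\big(\Phi(x_a^+)-\Phi(x_a^-)\big)
\]
is continuous and odd on the unit sphere of $x_1^\perp\times\dots\times x_k^\perp$.
This sphere has dimension $kQ-1\ge N$, so the Borsuk--Ulam theorem provides a zero.
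The corresponding set $\XX=\{x_a^\pm:v_a\neq0\}$ is $\rho/3$-separated and carries a nonzero measure that annihilates $V$.
By Proposition~\ref{prop:bump},
\[
\err(V;\XX)\gs\rho^\gamma\gs\min\{1,(Q/N)^{\gamma/q}\}.
\]

It remains to check that $\XX$ is admissible.
Consider an $r$-separated subset of $\XX$ in a ball of radius $R\ge r$.
If $r\ge\rho$, the associated centers $x_a$ are distinct and $r/2$-separated, and lie in a ball of radius $2R$.
If $r<\rho$, there are at most $A_0(1+R/\rho)^q\le A_0(2R/r)^q$ associated centers, each with at most two points.
Thus $\XX\in\mathfrak{X}_Q(A,q)$ for $A\ge2\cdot4^qA_0$.
\end{proof}

\subsection{Smooth manifolds}\label{subsec:manifold}

In this section $\beta\ge m+4$, and $\Theta_\#\mu$ denotes the image of a measure $\mu$ under a map $\Theta$.
We first treat one manifold at a time.

\begin{lemma}\label{lemma:one}
Let $\XX=\Theta(\YY)\in\mathfrak{M}_Q(\YY,A,\beta)$ and $0<r\le1$.
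Then \eqref{eq:two} holds for all measures on $\XX$, with $\kappa=1$ and $\EE\,\Xi\ls1$.
\end{lemma}

\begin{proof}
We begin by showing that Lemma~\ref{lemma:key} holds on the homogeneous set $\YY\subset\RR^{2q+1}$ when $\norm{\mu}_r^*$ is replaced by
\begin{equation}\label{eq:pullback}
\norm{\mu}_{TV}+r^{-s-q/2}\norm{\Theta_\#\mu}_K .
\end{equation}

Let $\Gamma$ be a $d_0\times(Q+1)$ matrix with independent $N(0,1/d_0)$ entries, where $d_0\ge3$ is a large constant, and put $J=\Gamma\circ\Theta$.
If $g$ is a standard normal vector in $\RR^{Q+1}$, Proposition~\ref{prop:gauss}(a) gives
\[
\EE\sup_{|u|\le2}|D^i(g\cdot\Theta)(u)|\ls1,\qquad i\le m+2 .
\]
The case $i=1$ and the lower Lipschitz bound on $\Theta$ show that $\EE\sup g\cdot(x-y)/|x-y|\ls1$, where the supremum is over distinct $x,y\in\XX$.
We apply Proposition~\ref{prop:gauss}(c) to the rows of $\Gamma$, and then Markov's inequality.
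With probability at least $1/2$,
\begin{equation}\label{eq:goodJ}
|J(u)-J(v)|\ge\frac{|u-v|}{4A}\quad(u,v\in\YY),\qquad \sup_{|u|\le2}|D^iJ(u)|\ls1\quad(i\le m+2).
\end{equation}

For fixed $x,y$, the variable $|\Gamma(x-y)|^2$ is distributed as $U|x-y|^2$, where $d_0U$ is chi-squared with $d_0$ degrees of freedom.
A change of variable in \eqref{eq:kernel} gives
\[
\EE K(\Gamma x,\Gamma y)=\int_0^\infty\EE\big(U^s(U+t)^{-1-s}\big)\,e^{-t|x-y|^2}dt .
\]
Here $U^s(U+t)^{-1-s}\le\max\{U^s,U^{-1}\}(1+t)^{-1-s}$, and the maximum has finite mean.
Hence $\EE\norm{J_\#\mu}_K^2\ls\norm{\Theta_\#\mu}_K^2$.
For each measure $\mu$ on $\YY$, we can therefore choose $\Gamma$ so that \eqref{eq:goodJ} holds and $\norm{J_\#\mu}_K\ls\norm{\Theta_\#\mu}_K$.

By \eqref{eq:goodJ}, $J(\YY)\subset\RR^{d_0}$ is homogeneous, and in balls of a fixed radius it is a graph over its tangent spaces with bounded derivatives.
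The inverse function theorem and a partition of unity give a map $\Upsilon:\RR^{d_0}\to\RR^{2q+1}$, with derivatives $\ls1$ up to order $m+1$, such that $\Upsilon\circ J$ is the identity on $\YY$.
Let $h$, $E$, and $\rho$ be as in Lemma~\ref{lemma:key} for the set $\YY$.
For a small constant $c$, $\Upsilon$ maps the $c\rho$-neighborhood of $J(\YY)$ into $\YY_\rho$.
On that neighborhood, $h\circ\Upsilon$ satisfies $\rho^i|D^i(h\circ\Upsilon)|\ls1$ and vanishes at distances from $J(E)$ exceeding a constant multiple of $\rho$.
We apply Lemma~\ref{lemma:key} in the bounded dimension $d_0$ to $\mu(h)=(J_\#\mu)(h\circ\Upsilon)$.
This gives \eqref{eq:key} with the norm \eqref{eq:pullback}, as claimed.

The proof of Lemma~\ref{lemma:two} uses the norm $\norm{\circ}^*_r$ only through \eqref{eq:key}.
We may therefore repeat it with $\Omega=\YY$, $d=2q+1$, and the norm \eqref{eq:pullback}, for the functions $f\circ\Theta$ and $\psi\circ\Theta$.
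Indeed, $\norm{f\circ\Theta}_{W_\gamma}\ls\norm{f}_{W_\gamma}$ by the chain rule.
Also, $|\Theta(u)-\Theta(v)|\ge|u-v|/A-c\rho$ for $u,v$ within $4\rho$ of $\YY$.
With the chain rule, this shows that $G_j\circ\Theta$ is localized at scale $2^{-j}$ near $\YY$.
Since every measure on $\XX$ has the form $\Theta_\#\mu$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:manifold}]
With a large constant $c_1$ and with $\alpha_0$ as in \eqref{eq:increment}, put
\[
r=c_1\max\big\{N^{-1/q},(Q/N)^{S/\gamma}\big\},\qquad p=\frac{2s+q}{\alpha_0},\qquad \delta=r^p .
\]
We take $\beta\ge\max\{m+4,\,2pqS/\gamma\}$.
If $r>1$, \eqref{eq:manifold} is trivial.
So let $r\le1$, which implies $N\ge Q$.

Record the Taylor coefficients of $\Theta$, up to order $\lceil\beta\rceil-1$, at the points of a maximal $\delta^{1/\beta}$-separated subset of $\YY$.
They form $O(\delta^{-q/\beta})$ vectors in a ball of radius $A$ in $\RR^{Q+1}$.
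Round each of them to a $\delta$-net of this ball with at most $(3A/\delta)^{Q+1}$ points.
Two maps with the same record differ by $O(\delta)$ on $\YY$.
Choosing one manifold for each record that occurs, we get a subfamily $\mathfrak{M}'$ such that each member of $\mathfrak{M}_Q(\YY,A,\beta)$ lies within $c\delta$ of a member of $\mathfrak{M}'$, and
\[
\log|\mathfrak{M}'|\ls Q\delta^{-q/\beta}\log(3A/\delta)\ls Qr^{-2pq/\beta}\le Qr^{-\gamma/S}\le c_1^{-\gamma/S}N .
\]
We choose $c_1$ so large that $|\mathfrak{M}'|\le e^{N/64}$, and that $r^{-q/2}\EE\,\Xi\le\sqrt N/8$ in Lemma~\ref{lemma:one}.
By Lemma~\ref{lemma:escape} and a union bound, \eqref{eq:escape} holds with $\kappa=1$ for all $\XX'\in\mathfrak{M}'$, with probability $\ge1-e^{-N/64}$.

Next, apply Proposition~\ref{prop:gauss}(a),(b) to the process $v\cdot(\Psi(x)-\Psi(y))$, indexed by unit vectors $v\in\RR^N$ and points $x,y\in\SS^Q$ with $|x-y|\le c\delta$.
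It has $O(N)$ parameters, and variance $\ls\delta^{2\alpha_0}$ by \eqref{eq:increment}.
So, with probability $\ge1-e^{-N}$,
\[
\sup_{|x-y|\le c\delta}|\Psi(x)-\Psi(y)|\ls\delta^{\alpha_0}\sqrt{N\log(2/\delta)}\ls\delta^{\alpha_0/2}\sqrt N=r^{s+q/2}\sqrt N .
\]
Given $\XX$ and $f$, take the coefficients $\w$ that \eqref{eq:escape} provides for a nearby $\XX'\in\mathfrak{M}'$.
Since $p\ge\max\{1,\gamma\}$,
\[
\norm{f-\w\cdot\Psi}_\XX\ls r^\gamma+\delta^{\min(\gamma,1)}+|\w|\,r^{s+q/2}\sqrt N\ls r^\gamma .
\]
This proves \eqref{eq:manifold}.
Taking $s=\gamma$ and $S=\gamma(1+\epsilon)/(q\epsilon)$, we get $u_N\ls N^{-\gamma/q}$ for $N\ge Q^{1+\epsilon}$.

For the lower bounds, let $\XX$ be any member of the family.
It contains a $cN^{-1/q}$-separated set of $N+1$ points, so $u_N\gs N^{-\gamma/q}$ by Proposition~\ref{prop:bump}.
Now let $N<Q$, and let $V$ be spanned by the coordinates of a continuous map $\Phi:\SS^Q\to\RR^N$.
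Choose two points $x\pm v\in\XX$ with $|v|\gs1$.
As both lie on the sphere, $v\perp x$.
The Borsuk--Ulam theorem gives a $v'\perp x$ with $|v'|=|v|$ and $\Phi(x+v')=\Phi(x-v')$.
The family is invariant under orthogonal maps, so one of its members contains $x\pm v'$.
Proposition~\ref{prop:bump} shows that $u_N\gs1$.
\end{proof}

\subsection{Learning and encoding}\label{subsec:cor}

\begin{proof}[Proof of Corollaries~\ref{cor:learn} and~\ref{cor:encode}]
By \cite[Theorem 11.3]{GKKW}, if $|z|\le1$, the truncated least squares fit from a linear space $V$ of dimension at most $N$ satisfies
\[
\EE\norm{F-f}_{L^2(\nu)}^2\le c\,\frac{N(1+\log M)}{M}+8\inf_{P\in V}\norm{f-P}^2_{L^2(\nu)}
\]
with an absolute constant $c$.
The infimum is at most $CN^{-2\gamma/q}$ for $U_N$, by \eqref{eq:cover}.
It is $\ls(Q/N)^{2\gamma/q}$ for $V_N$, by \eqref{eq:gauss}.
The stated choices of $N$ give Corollary~\ref{cor:learn}.

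For Corollary~\ref{cor:encode}, let $\mu$ be the difference of the measures $M^{-1}\sum_jz_j\delta_{y_j}$ associated with $\mathcal{D}$ and $\mathcal{D}'$.
Then $\norm{\mu}_{TV}\le2$, and $\mu$ annihilates $\phi_i$ for $i\le Cn^{q+\epsilon}$.
Its support can be covered by $2An^{q+\epsilon}$ balls of radius $r=n^{-1-\epsilon/q}$.
Fix an integer $k\ge q(q+\gamma)/\epsilon$.
For $x\in\SS^Q$, the function $g(y)=\Phi_{n,q}(x\cdot y)$ is a spherical polynomial of degree $<n$, and $|g|\le Cn^q$ by \cite[Proposition 4.1]{MO}.
Extend $g$ to be constant along rays, and multiply it by a radial cutoff.
Bernstein's inequality gives $\norm{g}_{W_k}\le Cn^{q+k}$.
Applying \eqref{eq:cover} with smoothness $k$, we obtain
\[
|F_n(\mathcal{D};x)-F_n(\mathcal{D}';x)|=|\mu(g)|\le Cn^{q+k}r^k\le Cn^{-\gamma}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The work of Mhaskar and O'Dowd showed that manifold learning is not needed to make good use of the samples.
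We have shown that it is not needed to make good use of the parameters either.
One list of features has the optimal order of approximation on every compact set.
In high dimension and for $0<\gamma<2$, accuracy $\varepsilon$ on all homogeneous $q$-dimensional sets requires, and is achieved by, a number of fixed features of order $Q\varepsilon^{-q/\gamma}$.
On smooth manifolds the factor $Q$ is absent once the number of features exceeds $Q^{1+\epsilon}$.

Some questions remain open.
\begin{itemize}
\item For $\gamma\ge2$, our bounds place the number of features between $Q\varepsilon^{-q/\gamma}$ and $Q^{\lfloor\gamma\rfloor}\varepsilon^{-q/\gamma}$, up to constants.
We have not determined the correct power of $Q$.
\item Theorem~\ref{theo:manifold} requires many derivatives of the manifold.
We do not know the exact universal width, jointly in $N$ and $Q$, under a bound on the reach alone.
\item Our features are random, and we have not addressed the cost of evaluating them or of decoding the moments in Corollary~\ref{cor:encode}.
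Explicit features with fast evaluation and the same guarantees would be of practical interest.
\end{itemize}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{lemma}{0}

\subsection{Gaussians multiplied by polynomials}

For a polynomial $P$ of degree at most $m$ on $\RR^d$, a point $a$, and $t>0$, we write $|P|_{a,t}=\max_{i\le m}t^{-i/2}|D^iP(a)|$.

\begin{lemma}\label{lemma:fock}
Let $m\ge1$, and let $P,P'$ be polynomials of degree at most $m$.
The functions $g=e^{-t|\circ-a|^2}P$ and $g'=e^{-t|\circ-a'|^2}P'$ belong to $\mathcal{H}_t$, and
\[
|\langle g,g'\rangle_{\mathcal{H}_t}|\le c(m)\,d^{m-1}\,|P|_{a,t}\,|P'|_{a',t}\,\big(1+t|a-a'|^2\big)^me^{-t|a-a'|^2}.
\]
\end{lemma}

\begin{proof}
By dilation and translation we may take $t=1/2$ and $a=0$.
We have $e^{-|x-y|^2/2}=e^{-|x|^2/2}e^{x\cdot y}e^{-|y|^2/2}$.
Hence $\mathcal{H}_{1/2}$ consists of functions $e^{-|x|^2/2}F(x)$ with $F$ entire, and the inner product of two such functions is
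\[
\sum_{i\ge0}\frac1{i!}\big\langle D^iF(0),D^iF'(0)\big\rangle_{HS},
\]
where $HS$ denotes the Hilbert--Schmidt inner product of tensors.
In particular $g\in\mathcal{H}_{1/2}$, and $g'\in\mathcal{H}_{1/2}$ by translation invariance.

For $g$ and $g'$ we have $F=P$ and $F'(x)=e^{-|a'|^2/2}e^{x\cdot a'}P'(x)$.
Only the terms with $i\le m$ contribute to the sum.
For these, the product rule and the Taylor expansion of $P'$ at $a'$ give
\[
|D^iF'(0)|\le c(m)\,(1+|a'|)^{2m}e^{-|a'|^2/2}\,|P'|_{a',1/2}.
\]
Finally, an $i$-linear form $T$ with $i\ge1$ satisfies $\norm{T}_{HS}\le d^{(i-1)/2}|T|$, as one sees by fixing $i-1$ of its arguments to be basis vectors.
The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
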